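\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Selfish routing games with privately operated priority lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\hl}{\hat{\ell}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\maketitle

\begin{abstract}
We study the priority lane model of Li, Skopalik and Uetz, with a common value of time, when priority is sold by revenue-maximizing operators and prices are not regulated. Our main result is that, if each operator owns one edge of an arbitrary multicommodity network, a pure equilibrium exists and every pure equilibrium is socially optimal. This holds for posted fees if the latencies are concave, in particular if they are linear, and concavity is necessary. It holds for all latency functions with continuous, nondecreasing marginal cost if operators instead choose a number of priority passes, which are sold at the market-clearing fee. Keeping the regular lane free thus achieves what, for mandatory tolls, has been achieved by price caps computed from an optimal flow. For acyclic networks with a common sink, we also determine exactly which edges may share an owner without losing this guarantee. On acyclic single-commodity networks, a monopolist who sells passes has price of anarchy $1$ if the network is series-parallel, and unbounded price of anarchy otherwise.
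\end{abstract}

\section{Introduction}\label{sec:intro}

Express lanes, fast tracks at airports and premium network services let users pay to move ahead of others, while a basic service remains free. Li, Skopalik and Uetz \cite{LSU} recently brought this option into selfish routing. For linear latencies they showed that voluntary priority can replace mandatory congestion pricing: if the fee on each edge equals the marginal externality in an optimal flow, then every equilibrium is optimal. They also showed that a uniform fee does not improve the worst case. Their positive result therefore needs a planner who knows all demands and latency functions, computes an optimal flow, and prices each edge accordingly. In practice, priority is often sold by firms that care about revenue. We show that such firms can take the planner's place.

The underlying debate is a century old. Pigou \cite{Pigou} observed that selfish users overload congestible roads and proposed to tax them. Beckmann, McGuire and Winsten \cite{BMW} established the optimality of marginal cost tolls in networks, and Roughgarden and Tardos \cite{RT} showed that without tolls the price of anarchy (PoA) is $4/3$ for linear latencies and unbounded in general. Knight \cite{Knight} objected to Pigou that private owners would choose the right tolls by themselves. That argument requires owners without market power. Acemoglu and Ozdaglar quantified the loss from toll competition on parallel links \cite{AO1}, and showed that it is unbounded when links are also placed in series \cite{AO2}. With fixed demand, the total latency can be arbitrarily far from optimal already on two parallel links with linear latencies \cite[Example~2.1]{HSV}, and for nonlinear latencies a pure equilibrium need not exist \cite{AO1,HSV}.

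A second line of work asks how to regulate such competition. Harks, Schr\"oder and Vermeulen \cite{HSV} study a uniform toll cap on parallel links and obtain a tight bound of $8/7$ for linear duopolies. Closest to this paper, Correa, Guzm\'an, Lianeas, Nikolova and Schr\"oder \cite{CGLNS} prove that suitable edge-specific caps, such as the marginal cost tolls of an optimal flow, give the game among single-edge operators a unique and strong equilibrium, which induces that flow. They extend the result to owners of several links under a sufficient condition, namely that raising the toll on one owned link cannot reduce the flow on the others. Here too, the authority has to know the instance in order to set the caps.

Priority pricing itself has mostly been studied for queues. Hassin \cite{Hassin} showed that auctioning priority can lead to the socially optimal arrival rate. With a posted fee, priority may become more valuable as more customers buy it, which creates multiple equilibria \cite{HH}; Haviv and Winter \cite{HW} study how a single seller can deal with this. Gershkov and Winter \cite{GW} found that two competing providers with homogeneous customers each charge the priority fee of a monopolist serving half the market. This insensitivity of the fee to competition also drives our main theorem. Priority rules without prices were analyzed in routing games in \cite{FOV,DGKMS}.

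These results leave three natural questions. Does competition among sellers of priority lead to efficient routing when nobody regulates the fees? Does the answer depend on linearity, or on how priority is sold? And which edges can be entrusted to the same firm?

\medskip
\noindent\textbf{Main Contributions}
\medskip

We consider a two-stage game in which operators first choose how to price priority, and users then choose routes and lanes. An operator either posts a fee, as in \cite{LSU}, or fixes a quota of priority passes whose fee clears the market. As in \cite{LSU,HSV,CGLNS}, all users have the same value of time. Equilibria are pure unless stated otherwise.

\begin{itemize}
\item If each operator owns one edge, then on every multicommodity network an equilibrium exists, even a strong one, and every equilibrium minimizes total latency (Theorem~\ref{thm:main}). Quotas need no assumption beyond continuous, nondecreasing marginal costs, while posted fees need concave latencies. Away from equilibrium, the excess latency is at most the total revenue that the operators forgo by not responding optimally.
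\item The condition on posted fees is exact. Every latency function that is not concave admits a suboptimal equilibrium in a Pigou network (Theorem~\ref{thm:concave}).
\item For acyclic networks with a common sink, we characterize by a cut condition the ownership structures that keep the guarantee of existence and optimality. If the condition fails, there are linear latencies for which no equilibrium is optimal (Theorem~\ref{thm:own}). With a single commodity, the PoA of a monopolist using quotas is $1$ on series-parallel networks and unbounded on every other acyclic network (Corollary~\ref{cor:mono}).
\end{itemize}

The reason behind the main theorem is that a user who declines to pay is at worst served last, and the latency of the last user is the marginal social cost of the edge. The free lane therefore acts as a price cap at the Pigouvian level, and this cap moves with the actual flow. We show that an operator who stays below the cap can always earn more. Priority fees are a weaker instrument than tolls, and it is this weakness that makes it safe to leave them to selfish operators.

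\section{The selfish routing model with priority lane operators}\label{sec:model}

Let $G=(V,E)$ be a directed graph. Commodity $i\in[k]$ has demand $r_i>0$ and a nonempty set $\mathcal P_i$ consisting of the simple $s_i$-$t_i$ paths. Put $r=\sum_i r_i$, and let $\F\subseteq[0,r]^E$ be the polytope of edge loads of feasible flows. Each edge has a continuous, nondecreasing function $\hl_e\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, where $\hl_e(z)$ is the latency of the user in position $z$. For $0\le v\le x$ define
\[
A_e(v,x)=\int_0^1\hl_e\bigl(v+\tau(x-v)\bigr)\,d\tau,\qquad
\ell_e(x)=A_e(0,x),\qquad
L_e(x)=x\,\ell_e(x).
\]
Thus $A_e(v,x)$ is the average latency of the positions between $v$ and $x$, and $\ell_e$ is the usual latency function. The total latency of $f\in\F$ is $C(f)=\sum_e L_e(f_e)$. A flow is \emph{optimal} if it attains the minimum $C^*$ of $C$. Since $L_e'=\hl_e$, the function $\hl_e$ is the marginal social cost, and $\hl_e(x)-\ell_e(x)=x\ell_e'(x)$ is the marginal cost toll. Every continuous $\ell\ge0$ for which $x\ell(x)$ is convex and continuously differentiable arises in this way, including all polynomials with nonnegative coefficients.

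We drop the index $e$ when discussing a single edge. The function $A$ is continuous and nondecreasing in both arguments, and
\begin{equation}\label{eq:chain}
\ell(v)\le\hl(v)\le A(v,x)\le\hl(x).
\end{equation}
The first inequality is tight only if $\hl$ is constant on $[0,v]$, and the second only if $\hl$ is constant on $[v,x]$. Similarly, for $v\le x<x'$,
\begin{equation}\label{eq:flat}
A(v,x)=A(v,x')\quad\Longrightarrow\quad\hl\text{ is constant on }[v,x'].
\end{equation}

\paragraph{Users.} We follow \cite{LSU}, without restricting to linear functions. An \emph{extended flow} routes all demand along paths together with a choice of lane on each edge. The \emph{state} $(v,x,\omega)$ of an edge consists of its priority flow $v$, its total flow $x\ge v$ and its fee $\omega\ge0$. Priority users take the first positions, so the perceived costs are
\[
\ell(v)+\omega\quad\text{in the priority lane},\qquad A(v,x)\quad\text{in the regular lane}.
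\]
The \emph{cost} $c$ of the state is the smaller of these two numbers, and its \emph{revenue} is $\omega v$. The state is \emph{stable} if every nonempty lane has perceived cost $c$.

\paragraph{Operators.} A \emph{tariff} specifies which pairs $(v,\omega)$ are allowed on an edge. We use three kinds.
\begin{enumerate}
\item The \emph{posted fee} $\bar\omega\ge0$ requires $\omega=\bar\omega$.
\item The \emph{quota} $q\ge0$ requires $v\le q$, and $\omega=0$ if $v<q$. That is, $q$ passes are sold at a market-clearing fee.
\item For $\theta\in(0,1]$, the \emph{$\theta$-schedule} requires $\omega=\theta\,(\hl(v)-\ell(v))$. Except in Corollary~\ref{cor:dom}, schedules are not strategies and serve only as a tool.
\end{enumerate}
In the \emph{pricing game}, $E$ is partitioned into the sets owned by the operators, and each edge is designated in advance as a \emph{fee edge} or a \emph{quota edge}. The operators simultaneously choose an arbitrary posted fee on each of their fee edges and an arbitrary quota on each of their quota edges. The game is \emph{admissible} if $\ell_e$ is concave on every fee edge. In particular, the linear model of \cite{LSU} is admissible, and so is every game with quota edges only.

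\begin{definition}
A \emph{user equilibrium} for a tariff profile $T=(T_e)_{e\in E}$ is an extended flow together with a fee vector, such that the state of each edge $e$ is allowed by $T_e$ and each commodity uses only path and lane choices of minimum total perceived cost. Its \emph{outcome} is the pair $(f,c)$ of edge loads and edge costs.
\end{definition}

We write $R_e$ for the revenue of edge $e$, and $R_S=\sum_{e\in S}R_e$ for the payoff of the owner of $S$. User equilibria for the same tariffs may yield different revenues. We say that the owner of $S$ can \emph{secure} an amount against $T$ if it has tariffs on $S$ which, with the other tariffs unchanged, earn at least that amount in every user equilibrium. Its \emph{regret} at a user equilibrium for $T$ is the supremum of the amounts it can secure minus $R_S$, or zero if this is negative.

\begin{definition}
A tariff profile together with a user equilibrium is a \emph{pricing equilibrium} if all operators have zero regret. It is \emph{robust} if no operator can choose tariffs that earn it more in even one user equilibrium.
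\end{definition}

A robust pricing equilibrium, which is the notion used in \cite{AO1}, extends to a subgame perfect equilibrium. The play of any pure subgame perfect equilibrium is in turn a pricing equilibrium. We prove existence for the strongest of these three notions and optimality for the weakest, so optimality does not depend on how users break ties. The PoA is the largest ratio $C(f)/C^*$ over pricing equilibria.

The \emph{curve} of a tariff is the set of pairs $(x,c)$ of the stable states that it allows. We illustrate this in the linear case.

\begin{example}\label{ex:linear}
Let $\hl(x)=ax+b$ with $a>0$. Priority saves $A(v,x)-\ell(v)=ax/2$, whatever $v$ is. Under the posted fee $aq/2$, nobody pays if $x<q$, everybody pays if $x>q$, and every split is stable if $x=q$. As observed in \cite{LSU}, the curve is
\[
c=\ell(x)\ \text{ for }x<q,\qquad c\in[\ell(q),\hl(q)]\ \text{ for }x=q,\qquad c=\ell(x)+\tfrac12aq\ \text{ for }x>q.
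\]
The quota $q$ has the same curve. Its fee is $0$ for $x<q$, arbitrary in $[0,aq/2]$ for $x=q$, and $ax/2$ for $x>q$.

If the network is this single edge, its owner could raise a mandatory toll without limit. A priority fee, however, earns nothing once it exceeds $ar/2$, which is the marginal cost toll.
\end{example}

The same limit applies to every latency function and every tariff.

\begin{observation}\label{obs:cap}
A stable state with load $x$ and cost $c$ has revenue $cx-L(x)$, and
\[
\ell(x)\le c\le\hl(x).
\]
\end{observation}

Indeed, all users perceive cost $c$, and their latencies add up to $L(x)$. The upper bound follows from $c\le A(v,x)$ and \eqref{eq:chain}. The lower bound holds for $x>0$ because revenue is nonnegative, and for $x=0$ we have $c=\hl(0)$.

\subsection{Existence of user equilibria}

We first describe outcomes by the classical variational inequality \cite{Smith,Dafermos}. Its necessity in the linear priority model is shown in \cite{LSU}.

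\begin{lemma}[Variational inequality]\label{lem:vi}
A pair $(f,c)$ is an outcome for $T$ if and only if $f\in\F$, each $(f_e,c_e)$ lies on the curve of $T_e$, and
\begin{equation}\label{eq:vi}
\langle c,\,y-f\rangle\ge0\qquad\text{for all }y\in\F.
\end{equation}
\end{lemma}

\begin{proof}
Lanes are chosen separately on each edge. Hence all users minimize their perceived cost exactly when all states are stable and only shortest paths with respect to $c$ are used. The latter is equivalent to \eqref{eq:vi}. It remains to note that any priority flows $0\le v_e\le f_e$ can be realized simultaneously. Take a path flow with loads $f$, and split each path according to independent lane choices, with probability $v_e/f_e$ for priority on edge $e$.
\end{proof}

By convexity of $C$, a flow $f$ is optimal if and only if \eqref{eq:vi} holds with $c_e=\hl_e(f_e)$ for all $e$. For the next lemma, fix a constant $M>\max_e\hl_e(r)$. No user pays a fee of $M$ or more.

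\begin{lemma}\label{lem:exist}
Every profile of posted fees, quotas and schedules has a user equilibrium in which the fees under quotas are at most $M$.
\end{lemma}

\begin{proof}
We add market-clearing fees to the fixed-point argument of \cite{LSU}. Consider pairs of an extended flow and a fee in $[0,M]$ for each quota. All other fees are continuous functions of the flow. Map such a pair to the set of pairs in which the flow uses only currently cheapest choices, and the fee for each quota $q_e$ maximizes $\omega\,(v_e-q_e)$ over $\omega\in[0,M]$. The domain is compact and convex, the values are nonempty and convex, and the graph is closed by continuity. Kakutani's theorem gives a fixed point. There, $v_e<q_e$ forces $\omega_e=0$. Moreover, $v_e>q_e$ would force $\omega_e=M$ and hence $v_e=0$, which is impossible.
\end{proof}

\subsection{Discussion on monotonicity}

Call a tariff \emph{monotone} if $(c-c')(x-x')\ge0$ for any two points $(x,c)$ and $(x',c')$ of its curve. Posted fees need not be monotone, because the time saved by priority depends on how many others buy it. This saving is
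\begin{equation}\label{eq:D}
D(v,x):=A(v,x)-\ell(v)=x\,\frac{\ell(x)-\ell(v)}{x-v},
\end{equation}
where the last expression applies for $v<x$, and $D(x,x)=\hl(x)-\ell(x)$. The function $D$ is continuous and nondecreasing in $x$. If $\ell$ is concave, then $D$ is nonincreasing in $v$.

\begin{lemma}\label{lem:mono}
The following tariffs are monotone.
\begin{itemize}
\item[(a)] Every quota $q$. On its curve, $c=\ell(x)$ for $x<q$ and $c=A(q,x)$ for $x>q$.
\item[(b)] Every posted fee, provided that $\ell$ is concave.
\item[(c)] Every $\theta$-schedule. Its curve is the graph of $(1-\theta)\ell+\theta\hl$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x<q$, the fee is zero, so $c=\ell(x)$ by Observation~\ref{obs:cap}. If $x>q$, the regular lane is nonempty and $c=A(v,x)$. This equals $A(q,x)$ also when $v<q$, since then $\omega=0$ and $A(v,x)\le\ell(v)$, which makes $\hl$ constant on $[0,x]$. At $x=q$ we have $\ell(q)\le c\le A(q,q)$. Monotonicity follows.

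(b) Take stable states $(v,x,\bar\omega)$ and $(v',x',\bar\omega)$ with $x<x'$. If $v\le v'$, both lanes cost at least as much in the second state, so $c\le c'$. If $v'<v$, then the priority lane is nonempty in the first state and the regular lane is nonempty in the second. Therefore
\[
\bar\omega\le D(v,x)\le D(v',x)\le D(v',x')\le\bar\omega.
\]
Hence $A(v',x)=A(v',x')$, and \eqref{eq:flat} gives $c'=A(v',x')=\hl(x)\ge c$.

(c) Let $g=(1-\theta)\ell+\theta\hl$. The priority lane costs $g(v)\le\hl(v)\le A(v,x)$. So $c=g(v)$, and $v=x$ is stable. If some $v<x$ is stable, both inequalities are tight. Then $\hl$ is constant on $[v,x]$, and even on $[0,x]$ if $\theta<1$. In either case $g(v)=g(x)$.
\end{proof}

Let $(f,c)$ and $(f',c')$ be outcomes of two profiles that have the same monotone tariffs outside a set $S$. Adding their variational inequalities gives $\langle c-c',f-f'\rangle\le0$. The terms outside $S$ are nonnegative, so
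\begin{equation}\label{eq:demand}
\sum_{e\in S}(c_e-c'_e)(f_e-f'_e)\le0.
\end{equation}
This is the standard comparison of Wardrop equilibria, used for tolls in \cite{HSV}, for example. We also need that a higher cost does not mean a lower revenue.

\begin{lemma}\label{lem:rev}
Let a quota or a posted fee allow a stable state $(v,x,\omega)$ with cost $c$ and revenue $\omega v>0$. For a posted fee, assume that $\ell(v)<\hl(v)$. Then every stable state with cost at least $c$ that is allowed by the same tariff has revenue at least $\omega v$.
\end{lemma}

\begin{proof}
Such a state $(v',x',\omega')$ satisfies $\ell(v')+\omega'\ge c=\ell(v)+\omega$. Under a quota $q$ we have $v'\le q=v$, so $\omega'\ge\omega>0$ and thus $v'=q$. Under a posted fee we have $\ell(v')\ge\ell(v)$. If $v'<v$, then \eqref{eq:flat} would make $\hl$ constant on $[0,v]$, contrary to the assumption. So $v'\ge v$.
\end{proof}

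\section{Selfish pricing yields socially optimal outcomes}\label{sec:main}

By Observation~\ref{obs:cap}, an operator earns as much as a producer who sells $x$ units at price $c$ and has production cost $L(x)$. If this producer could sell any quantity at the given price, its profit would be
\[
\Pi_e(c)=\sup_{y\ge0}\,\bigl(cy-L_e(y)\bigr).
\]
The function $\Pi_e$ is nondecreasing, and for $c=\hl_e(q)$ the supremum is attained at $y=q$. An operator cannot hold $c$ fixed, since its tariff affects the whole network. The next lemma shows that it can nevertheless come arbitrarily close to this profit.

For $q\ge0$, the \emph{target tariff} $T_e^q$ is the quota $q$ on a quota edge, and the posted fee $\hl_e(q)-\ell_e(q)$ on a fee edge. In both cases it allows the state $(q,q,\hl_e(q)-\ell_e(q))$, which is the state used for marginal cost pricing in \cite{LSU}. There both lanes cost $\hl_e(q)$, so the state is stable, and its revenue is $q\hl_e(q)-L_e(q)$.

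\begin{lemma}\label{lem:secure}
In an admissible game, let $(f,c)$ be an outcome for a profile $T$. An operator who owns only the edge $e$ can secure every amount smaller than $\Pi_e(c_e)$ against $T$.
\end{lemma}

\begin{proof}
As $\hl_e(0)\le c_e\le\hl_e(f_e)$, there is a least $q_0\in[0,f_e]$ with $\hl_e(q_0)=c_e$. Then $\Pi_e(c_e)=q_0\hl_e(q_0)-L_e(q_0)$. If $q_0=0$, there is nothing to prove. Otherwise take $q<q_0$, let the operator switch to $T_e^q$, and let $(f',c')$ be any resulting outcome.

If $f'_e\le q$, then $f'_e<f_e$ and $c'_e\le\hl_e(q)<c_e$. This contradicts \eqref{eq:demand} for $S=\{e\}$. Hence $f'_e>q$, and monotonicity of $T_e^q$ gives $c'_e\ge\hl_e(q)$. The new revenue is therefore at least $q\hl_e(q)-L_e(q)$, trivially if this number is zero and by Lemma~\ref{lem:rev} otherwise. Now let $q$ tend to $q_0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an admissible pricing game on any multicommodity network, in which each operator owns one edge.
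\begin{itemize}
\item[(a)] At every user equilibrium for every strategy profile, $C(f)-C^*$ is at most the sum of the operators' regrets.
\item[(b)] Every pricing equilibrium is optimal and satisfies $c_e=\hl_e(f_e)$ for all $e\in E$.
\item[(c)] Every optimal flow arises in a robust pricing equilibrium. This equilibrium is strong: no joint deviation of a set of operators has a user equilibrium in which one of them earns more and none of them earns less.
\end{itemize}
In particular, the PoA equals $1$.
\end{theorem}

\begin{proof}
Let $f^*$ be an optimal flow. For any outcome $(f,c)$, Observation~\ref{obs:cap} and \eqref{eq:vi} give
\begin{equation}\label{eq:gap}
\begin{aligned}
\sum_{e\in E}\bigl(\Pi_e(c_e)-R_e\bigr)
&\ge\sum_{e\in E}\bigl(c_ef^*_e-L_e(f^*_e)-c_ef_e+L_e(f_e)\bigr)\\
&=\langle c,f^*-f\rangle+C(f)-C^*\ \ge\ C(f)-C^*.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:secure}, the owner of $e$ has regret at least $\Pi_e(c_e)-R_e$. This proves (a) and the optimality in (b). Zero regret also implies that $f_e$ maximizes $c_ey-L_e(y)$, so $c_e=\hl_e(f_e)$ if $f_e>0$. For $f_e=0$ the same equality follows from Observation~\ref{obs:cap}.

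For (c), let the owner of each edge $e$ choose $T_e^q$ with $q=f^*_e$, and put $c^*_e=\hl_e(f^*_e)$. By Lemma~\ref{lem:vi} and the optimality of $f^*$, the pair $(f^*,c^*)$ is an outcome. Its revenues are $R^*_e=\Pi_e(c^*_e)$. Suppose that the owners of the edges in $S$ deviate, with outcome $(f,c)$, and that $R_e\ge R^*_e$ for all $e\in S$. For these edges,
\[
0\le R_e-R_e^*=(c_e-c^*_e)f_e+\bigl(c^*_ef_e-L_e(f_e)-\Pi_e(c^*_e)\bigr)\le(c_e-c^*_e)f_e .
\]
If $c_e<c^*_e$, this forces $f_e=0\le f^*_e$. If $c_e>c^*_e$, then $\hl_e(f_e)\ge c_e>\hl_e(f^*_e)$, so $f_e>f^*_e$. Thus $(c_e-c^*_e)(f_e-f^*_e)\ge0$ for all $e\in S$. An operator with $R_e>R^*_e$ has $c_e>c^*_e$ and makes its term positive, which contradicts \eqref{eq:demand}. Robustness is the case $|S|=1$.
\end{proof}

By (b), the average payment on each used edge is exactly the marginal cost toll. No competition is needed for this: an edge may be unavoidable for some commodity, and any number of operators may lie in series.

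The proof never uses that the sets in $\mathcal P_i$ are paths, so it applies to all nonatomic congestion games. It also covers elastic demand with a bounded population and continuous willingness to pay. Give each commodity a private resource for staying at home, and let $\hl(x)$ be the value of the trip to the marginal user when $x$ users stay at home. This resource has no owner and carries the $1$-schedule, so its cost is $\hl(x)$ and its term on the left of \eqref{eq:gap} vanishes. Every pricing equilibrium then minimizes total latency plus the value of forgone trips.

If fees may respond to the priority flow, then the operators need no information about the rest of the network either.

\begin{corollary}\label{cor:dom}
In the setting of Theorem~\ref{thm:main}, allow each operator to use the $1$-schedule as well. Let $(f,c)$ be an outcome of any profile, and let $R'_e$ be the revenue of $e$ in any user equilibrium after its owner alone switches to the $1$-schedule. Then $R'_e\ge R_e$ for all $e$, and
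\[
C(f)-C^*\le\sum_{e\in E}(R'_e-R_e).
\]
\end{corollary}

\begin{proof}
Let $(f',c')$ be the outcome after the owner of $e$ switches. If $c'_e<c_e$, then $\hl_e(f'_e)=c'_e<\hl_e(f_e)$, so $f'_e<f_e$, contradicting \eqref{eq:demand}. Hence $R'_e=\Pi_e(c'_e)\ge\Pi_e(c_e)\ge R_e$, and \eqref{eq:gap} applies.
\end{proof}

In this enlarged game the $1$-schedule is thus a weakly dominant strategy. Taking expectations shows that its mixed and coarse correlated equilibria are optimal almost surely. Summing over rounds shows that no-regret learning by the operators drives the average excess latency to zero, even if demands change between rounds.

Concavity was used above only for posted fees, where it cannot be relaxed. The obstacle is the multiplicity of user equilibria that is familiar from queues \cite{HH,HW}.

\begin{theorem}\label{thm:concave}
Let $\ell$ be a latency function as in Section~\ref{sec:model} that is not concave. There is a game on two parallel fee edges with separate owners, one with latency $\ell$ and one with constant latency, that has a suboptimal subgame perfect equilibrium.
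\end{theorem}

\begin{proof}
There are $0\le v_0<r$ with $(\ell(r)-\ell(v_0))/(r-v_0)<\ell'(r)$. Otherwise, differentiation would show that every difference quotient of $\ell$ is nonincreasing in its right endpoint, so $\ell$ would be concave. By \eqref{eq:D} we can choose $\bar\omega$ with $D(v_0,r)<\bar\omega<D(r,r)$. Let the demand be $r$, and give the second edge the constant latency $b=\ell(r)+\bar\omega$. By Observation~\ref{obs:cap}, this edge always has cost $b$ and revenue zero.

Let the first operator post $\bar\omega$, and let all users take its priority lane. This is a user equilibrium, since that lane costs $b$ and the regular lane costs $\hl(r)>b$. The inequality $\hl(r)>b$ also shows that the flow is not optimal. The revenue is $\bar\omega r$, and no lower fee can earn more.

Now consider a fee $\omega>\bar\omega$. If $D(0,r)\le\omega$, put $v=0$. Otherwise, continuity gives $v\in(0,v_0)$ with $D(v,r)=\omega$. In both cases the state $(v,r,\omega)$ is stable, with cost
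\[
A(v,r)\le A(v_0,r)=\ell(v_0)+D(v_0,r)<b.
\]
It therefore forms a user equilibrium, with revenue below $br-L(r)=\bar\omega r$. If users respond in this way, no deviation is profitable.
\end{proof}

\section{The effects of joint ownership}\label{sec:own}

An owner of several edges may give a discount on one of them in order to draw traffic onto another, where the added congestion raises the value of priority. We now determine when this can pay off. Throughout this section, $G$ is acyclic, all commodities have the same sink $t$, and every vertex and edge lies on some $s_i$-$t$ path. Demands are fixed. Then $\F$ consists of all nonnegative vectors with the prescribed net outflow at each vertex. The \emph{terminals} are the sources and the sink.

For $U\subseteq V$, let $\chi^U_e$ be $1$ if $e$ leaves $U$, $-1$ if $e$ enters $U$, and $0$ otherwise. If both $U$ and $V\setminus U$ are nonempty and induce connected subgraphs, ignoring directions, then the set $B$ of edges between them is a \emph{bond}. We write $B^+$ for its edges leaving $U$ and $B^-$ for those entering $U$. Since both sides are connected, any two edges of $B$ lie on an undirected cycle that contains no other edge of $B$.

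\begin{definition}\label{def:safe}
A set $S\subseteq E$ is \emph{safe} if every bond $B$ with $S\cap B^+\ne\emptyset$ and $S\cap B^-\neq\emptyset$ is contained in $S$ and has all terminals on the same side.
\end{definition}

For example, any set of edges with a common tail is safe, since no cut contains two of them in opposite directions. The same holds for a common head.

\begin{theorem}\label{thm:own}
Fix an acyclic network with a common sink, its demands, and a partition of $E$ among the operators.
\begin{itemize}
\item[(a)] If every operator's set is safe, then every admissible game with these data has a robust pricing equilibrium, and all its pricing equilibria are optimal.
\item[(b)] Otherwise there are linear latency functions for which no pricing equilibrium is optimal, whichever edges are fee edges and whichever are quota edges.
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first shows that an owner can secure the revenue of any outcome that stays strictly below the cap wherever it earns something.

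\begin{lemma}\label{lem:pin}
In an admissible game, let $T$ be a strategy profile and $S$ the set of one operator. Let $f\in\F$ and $c$ satisfy \eqref{eq:vi}, with $(f_e,c_e)$ on the curve of $T_e$ for all $e\notin S$. Suppose that each $e\in S$ satisfies $c_e=\ell_e(f_e)$ or $\ell_e(f_e)<c_e<\hl_e(f_e)$. Then the owner of $S$ can secure $\sum_{e\in S}(c_ef_e-L_e(f_e))$ against $T$.
\end{lemma}

\begin{proof}
On a fee edge $e\in S$, post $\bar\omega=c_e-\ell_e(f_e)$. The state $(f_e,f_e,\bar\omega)$ is stable with cost $c_e$. On a quota edge $e\in S$, choose $q=0$ if $c_e=\ell_e(f_e)$, and otherwise choose $q\in(0,f_e)$ with $A_e(q,f_e)=c_e$. The state $(q,f_e,c_e-\ell_e(q))$ is stable with cost $c_e$. By Lemma~\ref{lem:vi}, $(f,c)$ is an outcome of the new profile.

Let $(f',c')$ be any outcome of this profile. All tariffs are monotone and $\langle c-c',f-f'\rangle\le0$, so each edge has $c'_e=c_e$ or $f'_e=f_e$. Consider an edge $e\in S$ with positive revenue in $(f,c)$, so that $\ell_e(f_e)<c_e<\hl_e(f_e)$. We claim that $f'_e=f_e$ implies $c'_e=c_e$. For a quota this follows from Lemma~\ref{lem:mono}(a). For a posted fee, $D_e(v,f_e)\ge D_e(f_e,f_e)>\bar\omega$ for all $v\le f_e$, so every user buys priority and the cost is $c_e$. Hence $c'_e=c_e$ in all cases, and by Lemma~\ref{lem:rev} the edge earns at least as much as in $(f,c)$.
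\end{proof}

The second lemma shows that the owner of a safe set does best at the cap.

\begin{lemma}\label{lem:safe}
Let $S$ be safe, and let $(f,c)$ and $(f^\circ,c^\circ)$ be outcomes of two profiles that have the same monotone tariffs outside $S$. Suppose that $c^\circ_e=\hl_e(f^\circ_e)$ for all $e\in S$. Then $R_S\le R^\circ_S$, and equality implies $c_e=\hl_e(f_e)$ for all $e\in S$.
\end{lemma}

\begin{proof}
Let $\pi(u)$ be the distance from $u$ to $t$ with respect to $c$, and put $p_e=\pi(u)-\pi(w)$ for $e=(u,w)$. Then $p_e\le c_e$, with equality if $f_e>0$. Define $\pi^\circ$ and $p^\circ$ in the same way, and let $z=p-p^\circ$ and $\Delta=f-f^\circ$. We have two sign conditions.
\begin{itemize}
\item[(i)] If $e\notin S$, then $z_e\Delta_e\ge0$. Indeed, $\Delta_e>0$ gives $p_e=c_e\ge c^\circ_e\ge p^\circ_e$ by monotonicity, and the case $\Delta_e<0$ is symmetric.
\item[(ii)] If $e\in S$ and $z_e>0$, then $\Delta_e>0$ or $f_e=f^\circ_e=0$. Otherwise $f_e\le f^\circ_e$ and $f^\circ_e>0$, which gives $p_e\le c_e\le\hl_e(f_e)\le\hl_e(f^\circ_e)=p^\circ_e$.
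\end{itemize}

We use the standard decomposition of a potential difference into bonds. With $h=\pi-\pi^\circ$ we have $z=\int\chi^{\{h>\tau\}}\,d\tau$. Each cut $\{h>\tau\}$ is a disjoint union of bonds with the same orientation: split the level set into connected components, and split the cut of each component according to the components of its complement. Thus $z$ is a positive combination of vectors $\chi$ of bonds $B$ with $z>0$ on $B^+$ and $z<0$ on $B^-$.

We claim that $\sum_{e\in S}\chi_ef_e\le0$ for each of these bonds.
\begin{enumerate}
\item If $S\cap B^+=\emptyset$, this is immediate.
\item If $S\cap B^-=\emptyset$, then (i) and (ii) give $\chi_e\Delta_e\ge0$ for all $e\in B$. Since $\Delta$ is a circulation, $\langle\chi,\Delta\rangle=0$, so $\Delta$ vanishes on $B$. By (ii), $f$ vanishes on $S\cap B^+$, and the sum is zero.
\item Otherwise, safety gives $B\subseteq S$ with all terminals on one side. The sum is then the net flow of $f$ across $B$, which is zero.
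\end{enumerate}
It follows that $\sum_{e\in S}(c_e-c^\circ_e)f_e\le\sum_{e\in S}z_ef_e\le0$. Therefore
\[
R_S=\sum_{e\in S}\bigl(c_ef_e-L_e(f_e)\bigr)\le\sum_{e\in S}\bigl(c^\circ_ef_e-L_e(f_e)\bigr)\le\sum_{e\in S}\Pi_e(c^\circ_e)=R^\circ_S .
\]
Suppose that equality holds. By the second inequality, every $e\in S$ with $f_e>0$ has $c^\circ_e=\hl_e(f_e)\ge c_e$. By the first, $c_e=c^\circ_e$ on all these edges. For $f_e=0$, the equality $c_e=\hl_e(f_e)$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:own}]
(a) Take the target tariffs of an optimal flow, with the outcome $(f^*,c^*)$ from the proof of Theorem~\ref{thm:main}(c). Lemma~\ref{lem:safe} with $(f^\circ,c^\circ)=(f^*,c^*)$ shows that this is a robust pricing equilibrium.

Now take any pricing equilibrium, with profile $T$ and outcome $(f,c)$, and let $S$ be the set of one operator. For $\theta<1$, replace the tariffs on $S$ by $\theta$-schedules, and choose a user equilibrium as in Lemma~\ref{lem:exist}. By Lemma~\ref{lem:mono}(c), its outcome satisfies the assumptions of Lemma~\ref{lem:pin}. Its revenue $R^\theta_S$ can thus be secured with posted fees and quotas, and so $R_S\ge R_S^\theta$. Flows and fees are bounded, so they converge along some sequence $\theta\to1$. By continuity, the limit is a user equilibrium for the $1$-schedules on $S$ and $T$ elsewhere. Its outcome $(f^\circ,c^\circ)$ has $c^\circ_e=\hl_e(f^\circ_e)$ on $S$, and $R_S\ge R^\circ_S$. Lemma~\ref{lem:safe} now gives $c_e=\hl_e(f_e)$ on $S$. As this holds for every operator, \eqref{eq:vi} is the optimality condition for $f$.

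(b) Let $S$ be the set of an operator, and let $B$ be a bond, with vector $\chi$, that violates Definition~\ref{def:safe} for $S$. We first choose a strictly positive $y\in\F$ with
\[
\sigma:=\sum_{e\in S}\chi_ey_e\ne0 .
\]
Strictly positive flows exist because every edge lies on some $s_i$-$t$ path. If $B\subseteq S$, then $B$ separates a source from $t$, and $|\sigma|$ is the total demand of the sources separated from $t$. If $B\not\subseteq S$, we can change $\sigma$ by sending a little flow around a cycle that meets $B$ in one edge of $S$ and one edge outside $S$. After exchanging the two sides of $B$ if necessary, $\sigma>0$.

Since $G$ is acyclic, there is a vertex potential $\pi$ with $p_e:=\pi(u)-\pi(w)\ge y_e$ for all $e=(u,w)$. Define
\[
\hl_e(x)=x+p_e-y_e\quad(e\in B),\qquad\hl_e(x)=p_e\quad(e\notin B).
\]
The function $\langle p,\cdot\rangle$ is constant on $\F$, so $C(f)-C(y)=\frac12\sum_{e\in B}(f_e-y_e)^2$ for all $f\in\F$. Hence $f$ is optimal exactly when it agrees with $y$ on $B$.

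Suppose that a pricing equilibrium has an optimal outcome $(f,c)$. We first identify its tariffs on $B$. By Observation~\ref{obs:cap}, $c=p$ outside $B$ and $c\le p$ on $B$. Therefore $\langle c,y-f\rangle=\langle p,y-f\rangle=0$, so $y$ also minimizes $\langle c,\cdot\rangle$ over $\F$. As $y$ is strictly positive, $c$ is orthogonal to all circulations, and so is $c-p$. For $e\in B^+$ and $e'\in B^-$ there is a circulation $\gamma^{e,e'}$ that equals $1$ on both edges and $0$ on the rest of $B$. Thus $(c_e-p_e)+(c_{e'}-p_{e'})=0$. Both terms are nonpositive, and $B^+$ and $B^-$ are nonempty, so $c=p$. On each $e\in B$ we then have $c_e=\hl_e(y_e)$, which requires that all users buy priority at the fee $y_e/2$. The tariff is therefore the posted fee $y_e/2$ or the quota $y_e$. By Example~\ref{ex:linear}, its curve contains $(y_e+2\delta,\,p_e+\delta)$ and $(y_e,\,p_e-\delta)$ for all small $\delta>0$.

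We now construct a profitable deviation. Fix $e_0\in S\cap B^-$ and put
\[
f'=y+2\delta\sum_{e\in B^+}\gamma^{e,e_0},\qquad c'=p+\delta\chi .
\]
For small $\delta>0$ we have $f'\in\F$, and \eqref{eq:vi} holds because $\langle c',\cdot\rangle$ is constant on $\F$. Each edge outside $S$ stays on its curve. On $B$ we have just shown this, and outside $B$ the curve of any tariff contains $(x,p_e)$ for all $x\ge0$. On $S\setminus B$ we have $c'_e=\ell_e(f'_e)$. On $S\cap B$ we have $\ell_e(f'_e)=p_e-y_e/2+O(\delta)<c'_e$ and $c'_e\le\hl_e(f'_e)-\delta$. By Lemma~\ref{lem:pin}, the owner of $S$ can secure the revenue of $(f',c')$. This exceeds its equilibrium revenue by
\[
\sum_{e\in S\cap B}\Bigl(\delta\chi_ef'_e-\tfrac12(f'_e-y_e)^2\Bigr)=\sigma\delta+O(\delta^2),
\]
which is positive for small $\delta$, a contradiction.
\end{proof}

We close with the case of a single owner. An $s$-$t$ network is \emph{series-parallel} if it can be built from single edges by series and parallel compositions. The \emph{Wheatstone network} has the edges $su$, $sw$, $uw$, $ut$ and $wt$. An acyclic directed graph with a unique source and a unique sink is series-parallel if and only if it contains no subdivision of the Wheatstone network \cite{Duffin,VTL}.

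\begin{corollary}\label{cor:mono}
Let one operator own all edges of an acyclic single-commodity network $G$. If $G$ is series-parallel, then every admissible game on $G$ has a robust pricing equilibrium and PoA $1$. Otherwise, for every $K$ there is a game on $G$ with quota edges only that has a robust pricing equilibrium, and in which every pricing equilibrium satisfies $C(f)\ge K\,C^*$.
\end{corollary}

\begin{proof}
In a series-parallel network, every simple undirected $s$-$t$ path traverses all its edges forwards, by induction on the composition. Consider a bond with $s\in U$ and $t\notin U$. Since both sides are connected, an edge entering $U$ would be traversed backwards by such a path. So no such edge exists, $E$ is safe, and Theorem~\ref{thm:own}(a) applies.

For the second claim, scale the demand to $1$, and first let $G$ be the Wheatstone network. For $0<\epsilon<1/4$ let $\hl_{sw}=\hl_{ut}=1$ and
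\[
\hl_{su}(x)=\hl_{wt}(x)=\frac{\max\{0,x-1+\epsilon\}}{\epsilon},\qquad
\hl_{uw}(x)=\frac{\max\{0,x-1+4\epsilon\}}{32\epsilon^2}.
\]
Sending $2\epsilon$ along each of the two outer paths and the rest through $uw$ shows that $C^*\le4\epsilon$. Every outcome can be obtained with quotas in $[0,1]$ and fees in $[0,M]$. Such quotas and their user equilibria form a nonempty compact set, and any point of it that maximizes revenue is a robust pricing equilibrium.

Next, send all flow through $uw$, and put $c_{su}=c_{wt}=3/4$ and $c_e=\ell_e(f_e)$ on the other edges. Since $\ell_{uw}(1)=1/4$, all three paths cost $7/4$. Moreover, $\ell_{su}(1)=\epsilon/2<3/4<\hl_{su}(1)$, and likewise for $wt$. By Lemma~\ref{lem:pin} the operator can secure $3/2-\epsilon>1$.

In a pricing equilibrium, the revenue, and hence the cost of a shortest path, must therefore exceed $1$. The outer paths cost $1+c_{su}$ and $1+c_{wt}$, so $c_{su},c_{wt}>0$. By Observation~\ref{obs:cap}, both edges carry more than $1-\epsilon$. Thus $f_{uw}=f_{su}+f_{wt}-1>1-2\epsilon$, and
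\[
C(f)\ge L_{uw}(1-2\epsilon)=\frac1{16}\ge\frac{C^*}{64\epsilon}.
\]

In a general $G$ that is not series-parallel, take a subdivided Wheatstone network and join it to the source and the sink by two paths. By acyclicity, these paths are disjoint and meet the subdivision only at their ends. Place each of the five functions on one edge of the corresponding subdivided edge. Give latency $0$ to the remaining edges of this subgraph, and constant latency $3$ to all other edges. The outer paths never cost more than $2$, so the other edges are never used, and the argument is unchanged.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the priority lane model, efficient routing does not require anyone to compute optimal prices. It is enough to keep the regular lane free, to give each edge to a separate operator, and to have priority sold as passes wherever latencies are not concave. Revenue maximization then leads to marginal cost pricing on every network. For acyclic networks with a common sink, the edges that can share an owner are determined by the graph and its terminals alone.

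These conclusions rest on the assumptions of the model. Operators may reorder users but may not slow down the regular lane, and all users value time equally. Fees count as transfers, so optimal latency does not mean that users are better off: on an edge with strictly increasing $\hl_e$, everybody buys priority in the equilibria of Theorem~\ref{thm:main}. It remains open how much efficiency survives with heterogeneous values of time, whether mixed equilibria are optimal when schedules are not available, and which ownership structures are safe in networks with several sinks.

\end{document}
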